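# A sharp edit threshold for the eigengap-ratio test in balanced block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Ding, Zhang, Lan and Tsai (2026) test the number of communities in a network by comparing a ratio of eigengaps with its Gaussian Orthogonal Ensemble (GOE) counterpart. We determine how far this calibration extends to networks in which some edges are edited after the network is drawn. We consider balanced stochastic block models with a fixed number of communities, a fixed search range, and density $p\ge n^{-2/3+\varepsilon}$. The critical number of edits has order $n^{2/3}\sqrt{p/\log n}$, a vanishing fraction of the degree of one node. At this scale, arbitrary edits act on the leading noise eigenvalues by adding the square of a positive semidefinite matrix, whose trace is at most the rescaled number of edits. When the leading rescaled gaps are of order one, every such matrix of fixed size and bounded trace can be realized. This gives the minimal number of edits that forces a false rejection, with its exact constant. Edges added at a single node attain the minimum asymptotically. For $p\ge n^{-1/3+\varepsilon}$, the same order of edits defeats every critical value up to $n^{5/6-\varepsilon}\sqrt p$.

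*Keywords:* network data, eigengap-ratio test, breakdown number, Tracy–Widom distribution, lower bound

## 1 Introduction

Block models describe a network by a symmetric adjacency matrix $A\in\{0,1\}^{n\times n}$ with zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$. The rank $K$ of $P$ is the number of communities. To test $K=K_0$, Wu et al. (2026) use

$$
\mathbb T_{K_0}(A)=\frac{\lambda_{K_0+1}(A)-\lambda_{K_{\max}+1}(A)}{\lambda_{K_{\max}+1}(A)-\lambda_{K_{\max}+2}(A)},\tag{1.1}
$$

with eigenvalues in decreasing order. Their test rejects when (1.1) exceeds a GOE quantile. Their estimator $\widehat K^*$ is the smallest $K_0$ not rejected at a threshold $t_n\asymp n^{\epsilon}$, $0<\epsilon<5/6$. The supporting theory assumes, among other conditions, that $n^{1/3}\max_{i,j}P_{ij}/K^2\to\infty$.

The procedure fits no model, so one may hope that it remains valid when the Bernoulli model holds for all but a few pairs of nodes. In this paper we find how many exceptional pairs can be allowed. Section 1.1 reviews related work, and Section 1.2 describes the results.

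### 1.1 Summary of existing literature

At density $p$, the eigengaps in (1.1) have order $n^{-1/6}\sqrt p$ under the null hypothesis. Weyl's inequality therefore does not protect them against even one edit. Two special kinds of perturbation are understood.

The first is random resampling. Bordenave, Lugosi and Zhivotovskiy (2020) and Bordenave and Lee (2022) show that the leading noise eigenvector decorrelates after $n^{5/3+o(1)}$ entries are resampled. The second is the creation of a hub. Nadakuditi and Newman (2013) find that a node with more than twice the average degree produces an outlying eigenvalue. Table 1 compares these scales with ours.

| Perturbation | Pairs changed | Effect | Lower bound for arbitrary edits |
|---|---|---|---|
| Random resampling | $n^{5/3+o(1)}p$ | eigenvector decorrelates | no |
| Hub | order $np$ | outlier appears | no |
| This paper | order $n^{2/3}\sqrt{p/\log n}$ | leading gaps can be prescribed | yes |

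*Table 1: Perturbations that affect the spectral edge of a random graph.*

The question is one of resilience in the sense of Sudakov and Vu (2008). We know of no earlier result that determines resilience on the Tracy–Widom scale.

Our constant depends on the large entries of the edge eigenvectors. For Wigner matrices, such entries are studied by Benigni and Lopatto (2022) and Bao, Bucht and Schnelli (2026). For sparse matrices, He, Huang and Wang (2025) prove asymptotic normality of edge eigenvectors. We need estimates that are uniform over a growing spectral window in a block model, and we prove these directly.

### 1.2 An overview of our results

We work under the following assumption.

**Assumption 1.** The nodes form $K$ communities of equal size. We have $P_{ij}=\mathsf ap$ within communities and $P_{ij}=\mathsf bp$ between them, where $n^{-2/3+\varepsilon}\le p\le1$. The numbers $K\ge1$, $r=K_{\max}-K\ge1$, $0<\mathsf b<\mathsf a<1$ and $\varepsilon\in(0,1/3]$ are fixed.

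Define

$$
q^2=\sum_{j\ne1}P_{1j}(1-P_{1j}),\qquad M=qn^{1/6},\qquad \rho=\log\frac nM,\qquad m_*=\frac{M}{\sqrt{2\rho}} .
$$

Then $q^2\asymp np$ and $m_*\asymp n^{2/3}\sqrt{p/\log n}$.

Let $d(A,A')$ count the pairs on which two adjacency matrices differ. The *breakdown number* of the test at critical value $t$ is

$$
\mathcal B(t)=\min\{d(A,A'):\mathbb T_K(A')>t\}.
$$

Here and below, $\mathbb T>t$ means that the numerator exceeds $t$ times the denominator.

Theorem 1 describes the edge spectra within $O(m_*)$ edits of $A$. Theorem 2 evaluates $\mathcal B(t)/m_*$ for fixed $t$. Theorem 3 does so for polynomially growing $t$ when $p\ge n^{-1/3+\varepsilon}$. Combined with the joint Tracy–Widom limit, these results show that the test keeps its level against all sets of $m_n$ edits if and only if $m_n=o(m_*)$.

## 2 Our proposed construction

Let $H=(A-\mathbb EA)/q$, with unit eigenvectors $u_1,u_2,\dots$ ordered by decreasing eigenvalue. Fix an integer $s$. Let $U=(u_1,\dots,u_s)$, and let $U_j\in\mathbb R^s$ be its $j$th row. Put $\nu=\sqrt{2\rho/n}$.

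For a unit vector $c\in\mathbb R^s$, define the *pool*

$$
\mathcal P(c)=\{j>s:\ A_{1j}=\dots=A_{sj}=0,\ \|U_j/\nu-c\|\le\theta_n\},
$$

where $\theta_n\to0$ sufficiently slowly. Lemma S.6 shows that every pool has at least $M$ nodes when the leading eigenvalues are separated.

> **Algorithm 1: Moving the edge eigenvalues.**
>
> **Input:** $A$, $P$, and an $s\times s$ positive semidefinite matrix $Y$.
>
> 1. Compute the spectral decomposition $Y=\sum_{h\le\operatorname{rank}Y}\tau_hc_hc_h^\top$.
> 2. For each $h$, join node $h$ to $\lfloor\tau_hm_*\rfloor$ nodes of $\mathcal P(c_h)$.
>
> **Output:** the resulting adjacency matrix $A'$.

We give the heuristic here and the proof in the supplement. Join one node to $m$ nodes at which $u_k$ is close to $\nu$. The first-order change in the normalized eigenvalue is about $m/(nq)$, which is negligible. The second-order change is

$$
(m\nu/q)^2=n^{-2/3}(m/m_*)^2 .
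$$

Thus one node can raise a chosen eigenvalue while leaving its neighbours in place. Raising $\lambda_{K_{\max}+2}$ shrinks the denominator of (1.1). The main work is to show that no other pattern of additions and deletions does better.

## 3 Theoretical justification

We say that a statement holds *typically* if it holds on an event of probability $1-o(1)$, with deterministic $o(1)$ terms. It holds *typically on* $\mathcal G$ if it holds on the intersection of such an event with $\mathcal G$.

### 3.1 The attainable edge spectra

Let $L=2+O(q^{-2})$ be the deterministic spectral edge from Lemma S.1. Define

$$
\xi_k=n^{2/3}\{\lambda_k(H)-L\},\qquad \zeta_k(A')=n^{2/3}\Big\{\frac{\lambda_{K+k}(A')+\mathsf ap}{q}-L\Big\},
$$

and let $\Xi=\operatorname{diag}(\xi_1,\dots,\xi_n)$. For $\gamma\in(0,1)$, let

$$
\mathcal G_s(\gamma)=\{\gamma\le\xi_k-\xi_{k+1}\le1/\gamma\ \text{ for all }k\le s\}.
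$$

**Theorem 1.** *Under Assumption 1, fix $s$, $\tau>0$ and $\gamma$.*

*(i) Typically, for every $A'$ with $d(A,A')\le\tau m_*$ there is an $n\times n$ matrix $Y\succeq0$ such that $\operatorname{tr}Y\le d(A,A')/m_*+o(1)$ and*

$$
\zeta_k(A')=\lambda_k(\Xi+Y^2)+o(1),\qquad k\le s.\tag{3.1}
$$

*(ii) Typically on $\mathcal G_s(\gamma)$, the following holds for every $Y\succeq0$ that is supported on the leading $s\times s$ block and has $\operatorname{tr}Y\le\tau$. Algorithm 1 adds at most $m_*\operatorname{tr}Y$ edges, and its output satisfies (3.1).*

**Remark 1.** Taking $A'=A$ gives $\zeta_k(A)=\xi_k+o(1)$. The gaps of $\xi$ may therefore be read from the observed spectrum. Part (i) also shows that $O(m_*)$ edits cannot lower any of these eigenvalues on the Tracy–Widom scale, even when deletions are allowed.

### 3.2 Analysis of the test and the sequential estimator

For a decreasing sequence $x$, put

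$$
D_t(x)=t(x_{r+1}-x_{r+2})-(x_1-x_{r+1}),\qquad b_t(x)=\sqrt{\frac{\max\{D_t(x),0\}}{\max\{t,1\}}}.
$$

**Theorem 2.** *Under Assumption 1, fix $t>0$ and $\gamma$. Typically on $\mathcal G_{r+2}(\gamma)$,*

$$
\mathcal B(t)/m_*=b_t(\xi)+o(1).
$$

*The same formula holds if the only permitted edits are additions of edges at node $1$.*

A diverging threshold requires closing a gap with polynomial accuracy, which is beyond the precision of (3.1). The next theorem shows that this accuracy costs only $o(m_*)$ further edges.

**Theorem 3.** *Under Assumption 1, suppose also that $p\ge n^{-1/3+\varepsilon}$. Let $t_n\to\infty$ with $t_n\le n^{5/6-\varepsilon}\sqrt p$, and fix $\gamma$. Typically on $\mathcal G_{r+2}(\gamma)$,*

$$
\mathcal B(t_n)/m_*=\sqrt{\xi_{r+1}-\xi_{r+2}}+o(1).
$$

*Up to $o(m_*)$, the same number of added edges makes $\mathbb T_{K_0}>t_n$ for every $K_0<K_{\max}$, so that $\widehat K^*=K_{\max}$.*

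For dense networks, Theorem 3 covers the whole range $0<\epsilon<5/6$ in Corollary 2 of Wu et al. (2026).

To obtain limit laws, we use the convergence on which the GOE calibration itself rests:

$$
(\xi_1,\dots,\xi_s)\Rightarrow(\chi_1,\dots,\chi_s)\quad\text{for every fixed }s.\tag{3.2}
$$

Here $\chi$ is the GOE edge limit, whose finite-dimensional laws have densities. For $s=1$, (3.2) is proved by Hwang, Lee and Yang (2020). The joint form is stated in Lee and Schnelli (2018, Remark 2.11) for $K=1$, and in Wu et al. (2026, Lemma S.6) for balanced block models. We take it as given in the two corollaries. Theorems 1–3 do not use it.

**Corollary 1.** *Suppose Assumption 1 and (3.2) hold, and let $m_n/m_*\to\tau\in[0,\infty]$.*

*(i) For fixed $t$, $\mathcal B(t)/m_*\Rightarrow b_t(\chi)$.*

*(ii) Let $c_\alpha$ be the limiting GOE critical value at level $\alpha\in(0,1)$. The worst-case size satisfies*

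$$
\mathbb P\{\mathcal B(c_\alpha)\le m_n\}\to\mathbb P\{b_{c_\alpha}(\chi)\le\tau\}.
$$

*The limit equals $\alpha$ if $\tau=0$, exceeds $\alpha$ if $\tau>0$, and equals $1$ if $\tau=\infty$.*

*(iii) Under the conditions of Theorem 3, $\mathbb P\{\mathcal B(t_n)\le m_n\}\to\mathbb P(\chi_{r+1}-\chi_{r+2}\le\tau^2)$.*

**Corollary 2.** *Suppose Assumption 1 and (3.2) hold and $m_n/m_*\to\infty$. Fix $g_1,\dots,g_{s-1}\ge0$. Typically, one can add at most $m_n$ edges so that $\zeta_k-\zeta_{k+1}=g_k+o(1)$ for all $k<s$. Hence any test that rejects on a fixed nonempty open set of these rescaled gaps has worst-case size tending to one.*

**Remark 2.** By Theorem 1(i), a test based on $\zeta_1$ can be protected against $\tau m_*$ edits by adding $\tau^2$ to its critical value. The ratio behaves differently. Once the limit in Corollary 1(iii) exceeds $\alpha$, no critical value up to $n^{5/6-\varepsilon}\sqrt p$ restores the level.

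**Remark 3.** The edits do not destroy the information about $K$. Any $m$ edits have operator norm at most $\sqrt{2m}$. Counting the eigenvalues above $3q$ therefore typically returns $K$ after any $q^2/3$ edits, and $q^2/m_*\to\infty$.

## 4 Concluding remarks

In balanced block models, the null limit of the eigengap ratio extends to $o(m_*)$ arbitrary edits and no further. To indicate the scale, consider the dense simulation design of Wu et al. (2026) with $n=3000$ and $K=3$. It has about $10^6$ edges, while $m_*\approx29$. This only evaluates an asymptotic formula, and we have not run simulations.

Three extensions remain open: degree heterogeneity, diverging $K$, and a data-driven choice of $K_{\max}$.

---

# Supplementary material

## S.1 Technical proof

We write $X\prec Y$ if $\mathbb P(|X|>n^cY)\le n^{-C}$ for all fixed $c,C>0$ and large $n$. An event is *overwhelming* if its complement has probability $O(n^{-C})$ for every $C$. The norm $\|\cdot\|_{a\to b}$ is the operator norm from $\ell^a$ to $\ell^b$. Matrix and vector error terms refer to the spectral and Euclidean norms.

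Let the columns of $F\in\mathbb R^{n\times K}$ be the normalized community indicators. Then

$$
(A+\mathsf apI)/q=H+F\Theta F^\top,\qquad \Theta\succeq cqI .
$$

Set

$$
\ell=n^{\varepsilon/100},\quad d_0=\lceil\ell^2\rceil,\quad \eta=\ell n^{-2/3},\quad w=L+\mathrm i\eta,\quad G=(H-w)^{-1},
$$

$$
\Phi=\eta\operatorname{Im}G=\frac{\eta^2}{(H-L)^2+\eta^2},\qquad \Psi=\Phi^{1/2},\qquad \widehat H=n^{2/3}(H-L).
$$

The matrix $\Psi$ is a smooth projection onto the edge eigenvectors, and $\|\Psi x\|=\eta\|Gx\|$. Note that $q\ge cn^{1/6+\varepsilon/2}$ and $n^{1/3}\le M\le n^{2/3}$.

By Lemma S.1, the following event is overwhelming:

$$
\max_{i,j}|G_{ij}+\delta_{ij}|\le n^{-1/6},\qquad \max_i\Phi_{ii}\le\ell^2/n,\qquad \max_{k\le s+1}|\xi_k|\le\ell^{1/4}.\tag{S.1}
$$

On this event, $\|\Psi\|_{2\to\infty}\le\ell n^{-1/2}$, and $\Psi u_k=(1-o(1))u_k$ for $k\le s+1$. In the proofs of the theorems we work on (S.1) and on the events supplied by the supporting lemmas. The arguments are then deterministic.

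### S.1.1 Proof of Theorem 1

There are four steps. Step I analyses the second-order effect of the edits. Step II controls the other orders. Step III accounts for the community structure and counts eigenvalues. Step IV verifies Algorithm 1.

For later use we allow weighted edits. Let $E$ be symmetric, with zero diagonal and entries in $[-1,1]$. Suppose it is nonzero on $|E|\le\tau m_*$ pairs, and put $V=E/q$. All estimates are uniform in $E$.

**Step I.** Since $n^{1/3}/q=1/(\nu m_*)$, we have

$$
N_E:=n^{2/3}\Psi V^2\Psi=\sum_iy_iy_i^\top,\qquad y_i=\frac{\Psi Ee_i}{\nu m_*}.
$$

If $x\in[-1,1]^n$ has support $\mathcal I$ of size $d\le\tau m_*$, then $\|\Psi x\|^2\le d\|\Phi_{\mathcal{II}}\|$. Lemma S.5 and (S.1) give

$$
\frac{\|\Psi x\|}{\nu d}\le\begin{cases}1+o(1),&d\ge m_*/\log n,\\ 2,&d\ge d_0,\\ \ell,&d\ge1.\end{cases}\tag{S.2}
$$

Let $d_i$ be the number of nonzero entries in row $i$ of $E$. Call $i$ *heavy* if $d_i\ge m_*/\log n$. The other nodes satisfy

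$$
\sum_{i\text{ not heavy}}\|y_i\|^2\le\frac{2|E|}{m_*^2}\max\Big\{\frac{4m_*}{\log n},\ \ell^2d_0\Big\}=o(1).
$$

There are $O(\log n)$ heavy nodes, so their degrees sum to at most $|E|+O(\log^2n)$.

Let $Y=(\sum_{i\text{ heavy}}y_iy_i^\top)^{1/2}$. Its trace is the nuclear norm of the matrix whose columns are these $y_i$. The nuclear norm is at most the sum of the column norms. Hence

$$
N_E=Y^2+o(1),\qquad \operatorname{tr}Y\le|E|/m_*+o(1),\qquad \|V\Psi\|\le Cn^{-1/3}.\tag{S.3}
$$

**Step II.** This step and the next use a form of the smooth Feshbach map of Bach, Chen, Fröhlich and Sigal (2003). For real $z$ with $n^{2/3}|z-L|\le\ell^{1/2}$, put

$$
\sigma=(z-L)/\eta,\qquad \beta=1+\sigma^2=1+o(1),\qquad R=\operatorname{Re}G+\sigma\operatorname{Im}G .
$$

The spectral theorem gives

$$
R(H-z)=I-\beta\Phi,\qquad \|Rx\|\le2\|\Psi x\|/\eta.\tag{S.4}
$$

Let $\mathcal I$ be the set of nodes touched by $E$, so $|\mathcal I|\le M$. We compute on $\mathbb R^{\mathcal I}$ and extend matrices by zero. Write $R_{\mathcal{II}}=R_0+R_1$, where $R_0=(\operatorname{diag}R-H)_{\mathcal{II}}$. By (S.1) and Lemma S.2,

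$$
R_0=-I+o(1),\qquad \|R_1\|_{1\to\infty}\le2n^{-1/3}\ell^{-1/5}.
$$

Also $\|V\|\le\sqrt{2|E|}/q=o(1)$. Each of $\|V\|_{\infty\to1}$, $\|V\|_{\infty\to2}$ and $\|V\|_{2\to1}$ is at most $2|E|/q\le n^{1/6}$. Therefore

$$
T_0:=(I+VR_0)^{-1}V=V+V(I+o(1))V
$$

satisfies $\|T_0\|_{\infty\to1}\le3n^{1/3}$. By (S.3), it also satisfies $\|T_0\Psi\|_{2\to1}\le Cn^{-1/6}$.

It follows that $\|T_0R_1\|_{1\to1}\le6\ell^{-1/5}$. Thus $I+VR_{\mathcal{II}}=(I+VR_0)(I+T_0R_1)$ is invertible. The same holds with $hV$ in place of $V$, for $0\le h\le1$. Moreover,

$$
T_1:=(I+VR_{\mathcal{II}})^{-1}V=(I+T_0R_1)^{-1}T_0=T_0-T_0R_1(I+T_0R_1)^{-1}T_0 .
$$

We have $\|\Psi V\Psi\|\le\ell^2n^{-5/6}$ and $\|\Psi(T_1-T_0)\Psi\|\le Cn^{-2/3}\ell^{-1/5}$. We conclude that

$$
\|T_1\|_{\infty\to1}\le4n^{1/3},\qquad \|T_1\Psi\|_{2\to1}\le Cn^{-1/6},\qquad n^{2/3}\Psi T_1\Psi=N_E+o(1).\tag{S.5}
$$

**Step III.** Write $V=O\Lambda O^\top$, where $\Lambda$ is the diagonal matrix of its nonzero eigenvalues. Put

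$$
W=(O,F),\qquad \mathcal M_0=\operatorname{diag}(\Lambda,\Theta),\qquad \mathcal M_1=\mathcal M_0^{-1}+W^\top RW .
$$

The full perturbation of $H$ is $\mathcal V=V+F\Theta F^\top=W\mathcal M_0W^\top$.

The upper left block of $\mathcal M_1$ has the same inertia as $\Lambda$, because $\Lambda^{-1}+hO^\top RO$ is invertible for all $h\in[0,1]$ by Step II. By Lemma S.2(iii) and (S.5), the corresponding Schur complement is

$$
\Sigma=\Theta^{-1}+F^\top RF-F^\top RT_1RF=-I+o(1).
$$

Let $n_+$ and $n_-$ count positive and negative eigenvalues. Then $n_-(\mathcal M_1)=n_-(\mathcal M_0)+K$. Block inversion gives

$$
T:=W\mathcal M_1^{-1}W^\top=T_1+(I-T_1R)F\Sigma^{-1}F^\top(I-RT_1).\tag{S.6}
$$

Lemma S.2(iii) gives $\|F^\top\Psi\|^2=\eta\|\operatorname{Im}F^\top GF\|\le\eta\ell^{-2}$. Together with (S.5), this yields

$$
\|F^\top(I-RT_1)\Psi\|\le Cn^{-1/3}\ell^{-1/2},\qquad n^{2/3}\beta\Psi T\Psi=N_E+o(1).\tag{S.7}
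$$

For invertible symmetric matrices $X$ and $\mathcal M$, the two Schur complements of $\begin{pmatrix}X&W\\W^\top&-\mathcal M^{-1}\end{pmatrix}$ give

$$
n_+(X+W\mathcal MW^\top)=n_+(X)+n_-(\mathcal M^{-1}+W^\top X^{-1}W)-n_-(\mathcal M).
$$

Take $X=H-z$ with $z\notin\operatorname{spec}H$. Apply the identity to $(W,\mathcal M_0)$ and to $(\sqrt\beta\Psi W,\mathcal M_1^{-1})$. The middle terms agree by (S.4), so

$$
n_+(H+\mathcal V-z)=K+n_+(H+\beta\Psi T\Psi-z).
$$

For $k\le s$ we have $|\lambda_k(\widehat H+N_E)|\le\ell^{1/4}+C$. We may therefore choose $n^{2/3}(z-L)$ just above and just below this eigenvalue. Since (S.7) is uniform in $z$, Weyl's inequality gives

$$
\zeta_k(A+E)=\lambda_k(\widehat H+N_E)+o(1).\tag{S.8}
$$

Writing (S.3) in the eigenbasis of $H$ proves part (i).

**Step IV.** By Lemma S.6, the pools are large enough to run Algorithm 1. Their definition gives $U^\top y_h=\tau_hc_h+o(1)$, while (S.2) gives $\|y_h\|\le\tau_h+o(1)$. These two facts force

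$$
y_h=\tau_hUc_h+o(1).
$$

Every node other than the centres has at most $s$ new edges and is not heavy. Thus $N_E=U(\sum_h\tau_h^2c_hc_h^\top)U^\top+o(1)$, and (S.8) proves part (ii). ∎

### S.1.2 Proof of Theorem 2

Rejection is equivalent to $D_t(\zeta(A'))<0$. For $Y\succeq0$, the increments $\lambda_k(\Xi+Y^2)-\xi_k$ are nonnegative, and they sum to $\operatorname{tr}Y^2\le(\operatorname{tr}Y)^2$. The only negative coefficients of $D_t$ are $-1$ and $-t$. Theorem 1(i) therefore gives, for $d(A,A')=O(m_*)$,

$$
D_t(\zeta(A'))\ge D_t(\xi)-\max\{t,1\}\{d(A,A')/m_*\}^2-o(1).
$$

This proves the lower bound.

For the upper bound, fix $0<\theta<\gamma/\max\{t,1\}$. Apply Theorem 1(ii) with

$$
Y^2=(b_t(\xi)^2+\theta)e_ke_k^\top,
$$

where $k=1$ if $t<1$ and $k=r+2$ otherwise. In the second case $b_t(\xi)^2+\theta<\xi_{r+1}-\xi_{r+2}$. In both cases the order of the eigenvalues is preserved, so $D_t(\zeta(A'))\le-\theta+o(1)$. Since $Y$ has rank one, all new edges meet node $1$. Letting $\theta\downarrow0$ finishes the proof. ∎

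### S.1.3 Proof of Theorem 3

Put $s=r+2$ and $g_0=\xi_{r+1}-\xi_{r+2}$. The lower bound follows from Theorem 2, because $\mathcal B(t)$ increases with $t$ and $b_t(\xi)\to\sqrt{g_0}$ uniformly on $\mathcal G_s(\gamma)$ as $t\to\infty$. The upper bound takes three steps.

**Step I: eigenvectors after editing.** Let $v$ be a unit eigenvector of $H+\mathcal V$ whose eigenvalue $z$ is in the window used above. Put $\hat v=\Psi v$. By (S.4),

$$
v=\beta\Phi v-R\mathcal Vv.\tag{S.9}
$$

Hence $\mathcal M_1\mathcal M_0W^\top v=\beta W^\top\Phi v$, which gives $\mathcal Vv=\beta T\Psi\hat v$. By (S.4) and (S.7), $\|R\mathcal Vv\|\le C/\ell$. So $\Phi v=v+o(1)$, and the map $v\mapsto\hat v$ preserves inner products of such eigenvectors up to $o(1)$. Multiplying the eigenvalue equation by $n^{2/3}\Psi$ gives

$$
\{\widehat H+N_E-n^{2/3}(z-L)\}\hat v=o(1).\tag{S.10}
$$

By (S.5)–(S.7), $\mathcal Vv=x+Fh$, where $x$ is supported on $\mathcal I$, $\|x\|_1\le Cn^{-1/6}$ and $\|h\|\le Cn^{-1/3}$. No nonzero vector in the range of $F$ is supported on $\mathcal I$, so $x=Vv$.

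We now use $q\ge cn^{1/3+\varepsilon/2}$. By Lemma S.2, the off-diagonal entries of $R$ are $o(n^{-1/3})$ and the entries of $RF$ are $o(n^{-1/6})$. Thus (S.9) gives, uniformly in $j$,

$$
v_j=\beta(\Psi\hat v)_j+(1+o(1))(Vv)_j+o(n^{-1/2}),\qquad \|v\|_\infty\le Cn^{-1/6}.\tag{S.11}
$$

**Step II: the effect of a batch of edges.** Write $u=u_{r+1}$ and $u'=u_{r+2}$. In the notation for pools, identify $c$ with $Uc$. Join node $1$ to $\lfloor\sqrt{g_0}\,m_*\rfloor$ nodes of $\mathcal P(u')$. By Theorem 1(ii), the gap $g=\zeta_{r+1}-\zeta_{r+2}$ is now $o(1)$.

Fix a small $\theta>0$. Consider any $E$ consisting of this star and at most $\theta m_*$ further edges with weights in $[0,1]$, in which every node other than $1$ meets at most one edge. By (S.2),

$$
y_1=\sqrt{g_0}\,u'+O(\theta),\qquad N_E=g_0u'u'^\top+O(\theta).
$$

Here $O(\theta)$ absorbs $o(1)$, and its constant does not depend on $\theta$.

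The matrix $\widehat H+g_0u'u'^\top$ has a double eigenvalue with eigenspace $\operatorname{span}(u,u')$, at distance at least $\gamma$ from its other eigenvalues. Suppose $g>0$. Then $\zeta_{r+1}$ and $\zeta_{r+2}$ are simple. By (S.10), their eigenvectors $v,v'$ satisfy, for some angle $\varphi$ and suitable signs,

$$
\hat v=u\cos\varphi+u'\sin\varphi+O(\theta),\qquad \hat v'=-u\sin\varphi+u'\cos\varphi+O(\theta).
$$

For $j\ne1$ we have $|(Vv)_j|\le\|v\|_\infty/q=o(n^{-1/2})$. Hence $v_j=\beta(\Psi\hat v)_j+o(n^{-1/2})$. Substituting this in (S.11) at node $1$ gives

$$
v_1=n^{-1/3}\{y_1^\top\hat v+o(1)\}=n^{-1/3}\sqrt{g_0}\,\{u'^\top\hat v+O(\theta)\}.
$$

Let $c\in\{\pm u,\pm u'\}$, and let $\mathcal J\subset\mathcal P(c)$ have $d_0$ elements. Then

$$
\frac1{d_0}\sum_{j\in\mathcal J}(v_j/\nu-c^\top\hat v)^2=O(\theta^2).
$$

Indeed, the definition of the pool handles the component of $\hat v$ in $\operatorname{span}(u,u')$. The bound $\|\Phi_{\mathcal{JJ}}\|\le Cd_0\nu^2$ from Lemma S.5 handles the remainder. The same estimates hold for $v'$.

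We use two kinds of batch:

- A *coarse batch* of type $c$ consists of $d_0$ edges from node $1$ to $\mathcal P(c)$.
- A *fine batch* of type $c$ consists of $d_0$ disjoint non-edges of $A$ between $\mathcal P(u')$ and $\mathcal P(c)$.

The derivative of $\zeta_{r+1}$ with respect to the common weight of a batch is

$$
\frac{2n^{2/3}}q\sum_{\{i,j\}\text{ in the batch}}v_iv_j=2\kappa\{(u'^\top\hat v)(c^\top\hat v)+O(\theta)\}.
$$

Here $\kappa$ equals $\kappa_1=\sqrt{g_0}\,d_0/m_*$ for a coarse batch and $\kappa_2=2\rho d_0/(n^{1/3}q)$ for a fine batch.

Up to $O(\theta\kappa)$, the derivative of $g$ is therefore $\pm2\kappa\sin2\varphi$ for $c=\pm u$, and $\mp2\kappa\cos2\varphi$ for $c=\pm u'$. For small $\theta$, all four derivatives are at most $3\kappa$ in absolute value. One of the four types has derivative at most $-\kappa$.

**Step III: closing the gap.** Let $J=\lfloor\theta m_*/(8d_0)\rfloor$. Reserve $J$ coarse and $J$ fine batches of each type, so that no node other than $1$ is used twice, counting the initial star. A greedy choice succeeds for two reasons. Each pool has at least $M\gg m_*$ nodes. Also, any two disjoint sets of $d=\lfloor M/4\rfloor$ nodes have a non-edge between them, except with probability at most $n^{2d}\mathsf a^{d^2}=o(1)$.

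Start with the coarse batches. For $x\in[0,J]^4$, give the $k$th batch of type $c$ the weight $\min\{1,(x_c-k+1)_+\}$. Let $x$ minimize the continuous function $g(x)+\kappa\|x\|_1/2$.

We have $g(0)=o(1)$ and $J\kappa_1\asymp\theta$, so $\|x\|_1\le2g(0)/\kappa<J$. If $g(x)>0$, Step II gives a coordinate in which the objective has a negative right derivative. This is impossible, so $g(x)=0$. Step II also shows that $g$ is $3\kappa$-Lipschitz in each coordinate. Rounding $x$ down therefore produces an unweighted graph with $g\le12\kappa_1$.

Repeat the argument from this graph with the fine batches. This is permitted because $J\kappa_2\ge c\theta n^{-1/6}\gg\kappa_1$. We obtain $g\le12\kappa_2$, having added at most $(\sqrt{g_0}+\theta)m_*$ edges.

Finally, $\zeta_r-\zeta_{r+1}\ge\gamma/2$. For every $K_0<K_{\max}$ it follows that

$$
\mathbb T_{K_0}\ge\frac{\gamma}{24\kappa_2}\ge\frac{c\,n^{5/6}\sqrt p}{\ell^2\log n}>t_n .
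$$

Letting $\theta\downarrow0$ finishes the proof. ∎

### S.1.4 Proof of Corollaries 1 and 2

By (3.2), $\liminf_n\mathbb P\{\mathcal G_s(\gamma)\}\to1$ as $\gamma\downarrow0$. Theorems 2 and 3 and the continuous mapping theorem give Corollary 1(i) and (iii). They also give the limit in (ii) for $\tau>0$.

For $\tau=0$, part (i) bounds the upper limit by $\mathbb P\{D_{c_\alpha}(\chi)\le0\}=\alpha$. Taking $A'=A$ gives the matching lower limit.

The density of the ordered GOE eigenvalues is log-concave, and log-concavity survives affine maps and weak limits (compare Baslingker and Krishnapur, 2024). So $D_{c_\alpha}(\chi)$ has an interval as its support. It takes both signs, and hence charges every interval $(0,h)$. The limit in (ii) therefore exceeds $\alpha$ for $\tau>0$.

For Corollary 2, choose $z_1\ge\dots\ge z_s=\xi_1$ with the prescribed gaps. Apply Theorem 1(ii) to the diagonal matrix with $Y_{kk}=\sqrt{z_k-\xi_k}$ for $k\le s$. Its trace is bounded on $\mathcal G_s(\gamma)$. ∎

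### S.1.5 Supporting lemmas

Write $S_{ij}=\mathbb EH_{ij}^2$ and $S_i=\operatorname{diag}(S_{i1},\dots,S_{in})$. Then $S_{ij}\asymp1/n$ for $i\ne j$, and $\sum_jS_{ij}=1$. A superscript $(\mathcal J)$ marks a matrix computed from the minor of $H$ without the nodes $\mathcal J$, and then extended by zero.

**Lemma S.1** (Hwang, Lee and Yang, 2020; Lee and Schnelli, 2018, for $K=1$). *There is a probability density on $[-L,L]$, with $L=2+O(q^{-2})$, that vanishes like a square root at the endpoints. Its Stieltjes transform $\mu$ is bounded and satisfies $1+z\mu+\mu^2+c_n\mu^4=0$, where $c_n=O(q^{-2})$. Let $G(z)=(H-z)^{-1}$ and $\underline G=n^{-1}\operatorname{tr}G$. For $z=x+\mathrm iy$ with $|x|<3$ and $n^{-1+c}\le y\le1$,*

$$
|G_{ij}(z)-\delta_{ij}\underline G(z)|\prec q^{-1}+(ny)^{-1/2},\qquad |\underline G(z)-\mu(z)|\prec q^{-2}+(ny)^{-1}.
$$

*Moreover, $\max_k\|u_k\|_\infty\prec n^{-1/2}$, and $|\lambda_k(H)-L|\prec q^{-4}+n^{-2/3}$ for fixed $k$.*

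For the last assertion in this form, see also Lemma S.5(i) of Wu et al. (2026). At $z=w$, the equation for $\mu$ gives $|\mu+1|\le C(q^{-1}+\sqrt\eta)$. Delocalization gives $\operatorname{Im}G_{ii}\prec\operatorname{Im}\underline G\prec\sqrt\eta$. These bounds imply (S.1), and also $\|Ge_i\|\prec\eta^{-1/4}$.

**Lemma S.2.** *Typically:*

*(i) $|G_{ij}+H_{ij}|\le n^{-1/3}\ell^{-1/5}$ for all $i\ne j$;*

*(ii) $\max_{|\mathcal I|\le M}\|H_{\mathcal{II}}\|=o(1)$;*

*(iii) $\|F^\top GF+I\|\le\ell^{-2}$, and every entry of $GF$ has modulus at most $n^{-1/6}\ell^{-1}$.*

*Proof.* We use the identities

$$
G_{ij}=-G_{ii}\sum_kH_{ik}G^{(i)}_{kj}\quad(i\ne j),\qquad G^{(i)}=G-\frac{Ge_ie_i^\top G}{G_{ii}}.\tag{S.12}
$$

(i) In the first identity, the term $k=j$ is $-H_{ij}+O(n^{-1/6}/q)$. By Bernstein's inequality, conditionally on the minor, the remaining sum is

$$
\prec n^{-1/2}\|G^{(i)}e_j\|+n^{-1/6}/q\prec n^{-1/3}\ell^{-1/4}.
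$$

(ii) For a fixed unit vector $x$, Hoeffding's inequality gives $\mathbb P(|x^\top Hx|>h)\le2e^{-h^2q^2}$. Take a union bound over supports and $1/4$-nets, which have at most $(9n)^M$ points in total. This bounds the maximum by $C\sqrt{M\log n}/q=o(1)$.

(iii) We use a cumulant expansion, in the manner of Lee and Schnelli (2018). Let $f,f'$ range over the columns of $F$, and put

$$
\Gamma=\max_f\|Gf\|_\infty,\qquad \Delta=\eta+\max_{f,f'}|f^\top Gf'+f^\top f'| .
$$

We have $\|Gf\|^2\le\Delta/\eta$ and $(Gf)_i=G_{ii}\{f_i-\sum_kH_{ik}(G^{(i)}f)_k\}$. Bernstein's inequality and (S.12) give $\Gamma\prec\sqrt{\Delta/(n\eta)}+(n^{-1/3}+q^{-1})\Gamma$. Hence

$$
\Gamma^2\prec\Delta/(n\eta).\tag{S.13}
$$

Fix $f,f'$, and put $x=Gf'$ and $X=f^\top x+f^\top f'$. Since $HG=I+wG$,

$$
X=f^\top Hx-f^\top x+O(n^{-1/6}(1+\Delta)).
$$

Let $\partial=\partial/\partial H_{ij}$ and $\kappa_{ij}=\mathbb EH_{ij}^3=O(1/(nq))$. For a smooth function $\psi$, Taylor's formula gives

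$$
\mathbb E[H_{ij}\psi]=S_{ij}\mathbb E\partial\psi+\tfrac12\kappa_{ij}\mathbb E\partial^2\psi+O\Big(\frac1{nq^2}\,\mathbb E\sup_{|H_{ij}|\le1/q}|\partial^3\psi|\Big).
$$

Apply this with $\psi=x_j\bar X$, multiply by $f_i$, and sum over $i\ne j$. On (S.1), the first three derivatives of $x_j$ are $O(\Gamma)$, and those of $X$ are $O(\Gamma^2)$. More precisely,

$$
\partial x_j=-G_{jj}x_i-G_{ij}x_j,\qquad \partial^2x_j=2x_j+O(n^{-1/6}\Gamma).
$$

By the rank-two resolvent formula, changing $H_{ij}$ by $O(1/q)$ preserves the derivative bounds and changes $X$ by $O(\Gamma^2)$. The terms that differentiate $\bar X$ thus total $O(\sqrt n\,\Gamma^3)$. The rest of the remainder is $O(\sqrt n\,\Gamma\Delta/q^2)$.

In the other terms, extend $S_{ij}$ and $\kappa_{ij}$ to the diagonal so that they are constant on blocks. This changes the coefficient of $\bar X$ by $O(\Gamma/\sqrt n)$. Since $f$ is constant on one community and zero elsewhere,

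$$
\begin{aligned}
-\sum_{i,j}f_iS_{ij}G_{jj}x_i&=(1+O(n^{-1/6}))f^\top x,\\
\sum_{i,j}f_iS_{ij}G_{ij}x_j&=O(\Gamma^2),\\
\sum_{i,j}f_i\kappa_{ij}x_j&=O((1+\Delta)/q).
\end{aligned}
$$

The error in $\partial^2x_j$ contributes $O(n^{1/3}\Gamma/q)$ to this coefficient. The complement of (S.1) is negligible, because $\|G\|\le1/\eta$.

The terms $f^\top x$ cancel in $\mathbb E|X|^2$. Summing over $f,f'$ and using (S.13), we get

$$
\mathbb E\Delta^2\prec n^{-1/6}\,\mathbb E(\Delta+\Delta^2)+(\ell^{-3/2}+n^{-\varepsilon/2})\,\mathbb E\Delta^{3/2}.
$$

Hölder's inequality yields $(\mathbb E\Delta^2)^{1/2}\prec\ell^{-3}$. Markov's inequality and (S.13) finish the proof. ∎

**Lemma S.3.** *On (S.1), the following hold for every $\mathcal J$ with $|\mathcal J|\le d_0$ and every unit vector $x$ supported on $\mathcal J$:*

$$
\eta\|G-G^{(\mathcal J)}\|\le n^{-3/10},\qquad \max_j\Phi^{(\mathcal J)}_{jj}\le\frac{2\ell^2}n,\qquad \big|\,\|\Psi^{(\mathcal J)}Hx\|-\|\Psi x\|\,\big|\le n^{-1/2}.
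$$

*In particular, $\|\Psi-\Psi^{(\mathcal J)}\|\le n^{-3/20}$.*

*Proof.* Block inversion gives

$$
G-G^{(\mathcal J)}=G_{\cdot\mathcal J}(G_{\mathcal{JJ}})^{-1}G_{\mathcal J\cdot},\qquad G^{(\mathcal J)}Hx=x-G_{\cdot\mathcal J}(G_{\mathcal{JJ}})^{-1}x.\tag{S.14}
$$

On (S.1) we have $\|(G_{\mathcal{JJ}})^{-1}+I\|\le2d_0n^{-1/6}$ and $\eta^2\|G_{\cdot\mathcal J}\|^2\le d_0\ell^2/n$. For $j\notin\mathcal J$ we also have $\|G_{\mathcal Jj}\|\le\sqrt{d_0}\,n^{-1/6}$. Substituting these bounds in (S.14), and using $\Phi_{jj}^{(\mathcal J)}=\eta^2\|G^{(\mathcal J)}e_j\|^2$, proves the three estimates. The last claim follows from $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for $X,Y\succeq0$. ∎

The next lemma says that edge eigenvectors spread their mass equally over the communities.

**Lemma S.4.** *Typically, $\max_i\|\Psi(nS_i-I)\Psi\|=o(1)$.*

*Proof.* Up to its $i$th entry and an $O(1/n)$ error, the diagonal of $nS_i-I$ is a bounded vector $\pi$ that is constant on communities and sums to zero. At most $K$ such vectors occur. Since $\Phi_{ii}=o(1)$, it suffices to show that

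$$
X=\|\Psi\operatorname{diag}(\pi)\Psi\|_{\mathrm F}^2=\sum_{i,j}\pi_i\pi_j\Phi_{ij}^2
$$

has expectation $o(1)$. This is trivial for $K=1$.

Take imaginary parts in (S.12), after dividing the first identity by $G_{ii}$. On (S.1), for $j,k\ne i$, this gives

$$
\sum_lH_{il}\Phi^{(i)}_{lj}=\Phi_{ij}+O(\ell^2n^{-7/6}),\qquad \Phi^{(i)}_{kj}=\Phi_{kj}+O(\ell^2n^{-7/6}).
$$

Row $i$ is independent of its minor, so

$$
\mathbb E\Phi_{ij}^2=\sum_kS_{ik}\mathbb E\Phi_{kj}^2+O(\ell^4n^{-13/6}),\qquad i\ne j.
$$

For $i=j$, both sides are $O(\ell^4n^{-2})$.

We have $\sum_i\pi_iS_{ik}=(1-nS_{\rm out})\pi_k$, where $S_{\rm out}\asymp1/n$ is the variance between communities. Multiplying by $\pi_i\pi_j$ and summing gives $nS_{\rm out}\mathbb EX=O(\ell^4n^{-1/6})=o(1)$. ∎

**Lemma S.5.** *Typically, every set $\mathcal I$ with $d_0\le|\mathcal I|\le n^{3/4}$ satisfies*

$$
\|\Phi_{\mathcal{II}}\|\le(2+o(1))\frac{|\mathcal I|}n\log\frac n{|\mathcal I|}.
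$$

*Proof.* We reduce to sets of size $d_0$ by sampling, in the spirit of Maurey's empirical method. Fix $\theta>0$ and a size $d$, and put $h^2=(2+\theta)\log(n/d)$. Call a set $\mathcal J$ of size $d_0$ *bad* if $\|\Phi_{\mathcal{JJ}}\|\ge d_0(h^2-1)/n$.

Suppose $|\mathcal I|=d$ and $\|\Phi_{\mathcal{II}}\|>dh^2/n$. Then, for some unit vector $y$, the numbers $n(\Psi y)_i^2\in[0,\ell^2]$ have average above $h^2$ on $\mathcal I$. Their average on a uniform $d_0$-subset exceeds $h^2-1$ with probability at least $\ell^{-2}$. So there are at least $\ell^{-2}\binom d{d_0}$ bad sets.

Now fix $\mathcal J$. We bound the probability that it is bad while (S.1) and the conclusion of Lemma S.4 hold. Take a $\theta'$-net of the unit sphere of $\mathbb R^{\mathcal J}$ with at most $(3/\theta')^{d_0}$ points. By Lemma S.3, some point $x$ of the net satisfies

$$
Z:=\|\Psi^{(\mathcal J)}Hx\|=\sup_{\|y\|\le1}\sum_{i\in\mathcal J,\,j\notin\mathcal J}x_iH_{ij}(\Psi^{(\mathcal J)}y)_j\ge(1-2\theta')h\sqrt{d_0/n}.
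$$

By Lemmas S.3 and S.4, we need only consider minors with $\max_j\Phi^{(\mathcal J)}_{jj}\le2\ell^2/n$ and $\max_i\|\Psi^{(\mathcal J)}S_i\Psi^{(\mathcal J)}\|\le(1+o(1))/n$.

Condition on such a minor. The summands are independent, centred, and bounded by $b=2\ell/(q\sqrt n)$. For each $y$ the sum has variance at most $\sigma^2=(1+o(1))/n$. Also $\mathbb EZ^2\le2\ell^2/n$. For such suprema, Klein and Rio (2005, Theorem 1.1) prove

$$
\mathbb P(Z\ge\mathbb EZ+a)\le\exp\{-a^2/(2\sigma^2+4b\,\mathbb EZ+3ba)\}.
$$

Here $\mathbb EZ=o(h\sqrt{d_0/n})$ and $bh\sqrt{d_0/n}=o(1/n)$. For $\theta'$ small in terms of $\theta$, the probability in question is therefore at most

$$
(3/\theta')^{d_0}\exp\{-(1-3\theta')^2d_0h^2/2\}\le(n/d)^{-(1+\theta/3)d_0}.
$$

Apply Markov's inequality to the number of bad sets, using $\binom n{d_0}/\binom d{d_0}\le(en/d)^{d_0}$. On the two events above, a violating set of size $d$ exists with probability at most $\ell^2\{e(n/d)^{-\theta/3}\}^{d_0}$. The sum over $d\le n^{3/4}$ is $o(1)$. Finally, let $\theta\downarrow0$ slowly. ∎

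**Lemma S.6.** *If $\theta_n\to0$ sufficiently slowly, then typically on $\mathcal G_s(\gamma)$ we have $|\mathcal P(c)|\ge M$ for all unit vectors $c\in\mathbb R^s$.*

*Proof.* By a finite net, it suffices to treat a fixed tolerance and a fixed $c$. The assertion for all $c$ does not depend on the signs of the eigenvectors, so we give them independent uniform signs.

Fix a small $\theta>0$, and put $v=Uc$, $\sigma_j^2=v^\top S_jv$ and $h=(1-\theta)\sqrt{2\rho}$. For $j>s$, define

$$
I_j=\mathbf 1\{v_j\ge h\sigma_j,\ A_{1j}=\dots=A_{sj}=0\},\qquad \pi_j=\mathbb P\{\mathcal N(0,1)\ge h\}\prod_{i\le s}(1-P_{ij}).
$$

Then $\sum_j\pi_j\ge C^{-1}Me^{\theta\rho}/\sqrt\rho\gg M$.

Let $\omega\in[0,1]$ be a fixed Lipschitz function of $\min_{k\le s}(\xi_k-\xi_{k+1})$ that equals $0$ below $\gamma/2$ and $1$ above $\gamma$. We claim that, uniformly over sets $\mathcal J\subset\{s+1,\dots,n\}$ of size one or two,

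$$
\mathbb E\Big[\omega\prod_{j\in\mathcal J}I_j\Big]=(\mathbb E\omega+o(1))\prod_{j\in\mathcal J}\pi_j.\tag{S.15}
$$

Work on (S.1), and mark quantities of the minor by a tilde. The map $X\mapsto-X\{I-(1-\mathrm i)X\}^{-1}$ sends $\eta G$ and $\eta G^{(\mathcal J)}$ to positive semidefinite matrices. Their nonzero eigenvalues are $\ell/(\ell-\xi_k)$ and $\ell/(\ell-\tilde\xi_k)$. The inverse factors are bounded, because $\tilde\xi_1\le\xi_1\le\ell^{1/4}$. By Lemma S.3, the two images differ by $O(n^{-3/10})$.

Weyl's inequality now gives $|\xi_k-\tilde\xi_k|\le n^{-1/4}$ for $k\le s+1$. Suppose the first $s$ gaps of the minor exceed $\gamma/4$; otherwise $\omega=\tilde\omega=0$. The Davis–Kahan theorem gives $\|u_k-\tilde u_k\|\le n^{-1/4}$ for $k\le s$, after aligning signs. The aligned signs are still uniform and independent of $H$. Both $u_k$ and $\tilde u_k$ have entries $O(\ell n^{-1/2})$.

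Take $x=e_j$ in the second identity of (S.14), and multiply by $(\lambda_k(H)-w)u_k^\top$. The right side becomes $u_k(j)+O(\ell n^{-2/3})$. Since $\eta\|G^{(\mathcal J)}He_j\|\le2\ell n^{-1/2}$, the left side becomes $\tilde u_k^\top He_j+O(\ell n^{-3/4})$. Dropping the terms of the first $s$ nodes, we obtain

$$
v_j=Z_j+O(\ell n^{-2/3}),\qquad Z_j=\sum_{i>s,\ i\notin\mathcal J}H_{ji}\tilde v_i .
$$

Given the minor and its signs, the variables $Z_j$ and $A_{ij}$, for $j\in\mathcal J$ and $i\le s$, are independent. The conditional variance of $Z_j$ is $\tilde\sigma_j^2=(1+O(n^{-1/4}))\sigma_j^2\asymp1/n$. Thus

$$
v_j/\sigma_j=Z_j/\tilde\sigma_j+O(\ell n^{-1/6}).
$$

We use Feller's (1943) form of Cramér's theorem. Consider a sum of independent centred variables, each bounded by $b$, with total variance one. Its upper tail at $h\ge0$ is $(1+o(1))$ times the Gaussian tail, uniformly as $b(1+h)^3\to0$.

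Apply this with $b=O(\ell/q)$ at the two thresholds $h\pm C\ell n^{-1/6}$, whose Gaussian tails are asymptotically equal. Since $\omega=\tilde\omega+o(1)$ and (S.1) is overwhelming, (S.15) follows.

Expanding the square, (S.15) gives

$$
\mathbb E\Big[\omega\Big(\sum_jI_j\Big/\sum_j\pi_j-1\Big)^2\Big]\to0 .
$$

By Lemma S.4, $\sigma_j^2=(1+o(1))/n$. So, typically on $\mathcal G_s(\gamma)$, the number of nodes $j>s$ that are adjacent to none of $1,\dots,s$ and satisfy $c^\top U_j/\nu\ge1-2\theta$ is $\gg M$.

By Lemma S.5, for each unit vector $c'$, fewer than $\lceil M\rceil$ nodes satisfy $c'^\top U_j/\nu\ge1+\theta/2$. A finite net then shows that only $O(M)$ nodes have $\|U_j\|/\nu>1+\theta$. After discarding them, at least $M$ nodes remain, and each satisfies $\|U_j/\nu-c\|^2\le7\theta$. ∎
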